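# Isolation for General Linear Programs: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamarnik, Shah and Wei extended the Isolation Lemma to linear programs in standard form. Random costs from a range linear in the number of variables make the optimal solution unique with probability at least 1/2, whatever the constraint coefficients are. Their lemma gives a random cost to every variable, slack variables included. We ask what range is needed when the slack variables keep cost zero, that is, when a uniformly random $c\in\{1,\dots,N\}^n$ is minimized over a polytope in $\mathbb R^n$ given by $m$ inequalities.

We prove that $N=m^{O(\sqrt n)}$ suffices for every such polytope. Conversely, for large $n$ and all $m\ge 2n$, we construct polytopes that require $N=(m/n)^{\Omega(\sqrt n)}$. Thus no polynomial range suffices. For large $n$ and $m\ge n^{1+\kappa}$, with $\kappa>0$ fixed, $\Theta(\sqrt n\log m)$ bits per cost coefficient are necessary and sufficient.

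## 1 Introduction

Some algorithms need a unique optimal solution and also need small integer costs. Belief propagation for min-cost flow is an example: Gamarnik, Shah and Wei [7] proved that it converges when the optimum is unique, in time polynomial in the size of the network and the largest cost. To meet both needs they proved an isolation lemma for flows, and observed that it extends to linear programs (LPs) in standard form [7, Corollary 7.1]. If each of $k$ nonnegative variables receives an independent uniform cost from a set of $2k$ numbers, then the optimum is unique with probability at least 1/2. The coefficients of the constraints play no role in this bound.

Every LP can be put in standard form, but the conversion changes the meaning of the lemma. Random costs $p$ on the slacks of $Ax\ge b$ add $A^Tp$ to the objective, and this vector need be neither small nor integral. It is natural to ask whether small random costs on the original variables are enough, again with a bound that does not depend on $A$ or $b$.

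### 1.1 Contributions

We show that the required range is superpolynomial but subexponential. For polytopes in $\mathbb R^n$ with $m$ inequalities, the range $m^{O(\sqrt n)}$ always suffices, even when the random vector is added to an arbitrary base cost. The range $(m/n)^{\Omega(\sqrt n)}$ is necessary in the worst case, for large $n$ and $m\ge2n$. The two exponents agree up to a constant factor when $m\ge n^{1+\kappa}$. For $m=O(n)$ they differ by a factor of order $\log n$.

The upper bound is a switching argument for a family of local norms on costs. The lower bound is a polytope that, under optimization, reads its own cost vector, computes a direction orthogonal to it, and makes a segment in that direction optimal.

### 1.2 Prior work on isolation

The Isolation Lemma of Mulmuley, Vazirani and Vazirani [14] covers polytopes with vertices in $\{0,1\}^n$. Faber and Harris [5] determined its extremal case. Gurjar, Thierauf and Vishnoi [8] gave a quasi-polynomial derandomization for 0/1 polytopes with totally unimodular faces. Versions for continuous costs on 0/1 polytopes appear in [2, 6].

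Klivans and Spielman [11] showed that a range $O(nK)$ suffices when the vertices lie in $\{0,\dots,K\}^n$. For general LPs, isolation is used with a range that depends on the bit size of the constraints; see, for example, [12].

For the inequality form, the only coefficient-free bound we know of is the union bound over edges. There are at most $\binom m{n-1}$ edge directions, and each is orthogonal to at most a $1/N$ fraction of the costs. For $m\ge 2n$ this gives $O(n\log(m/n))$ bits per coefficient. We know of no earlier subexponential upper bound or superpolynomial lower bound.

### 1.3 Prior work on the tools

Our local norms are modeled on those of interior-point methods [15]. Lemma 3.3 uses a counting fact attributed to Goemans (see [16]) and the sublattice argument of Henk [10]. The choice of radius in Lemma 3.4 follows Bourgain's regular Bohr sets [3].

Simulating computation by LPs goes back to Dobkin, Lipton and Reiss [4]. Our approximation of a parabola is a base-$B$ version of the folding constructions of Ben-Tal and Nemirovski [1] and Yarotsky [17]. Grouping steps of Euclid's algorithm is an idea of Lehmer [13]. We prove all of these ingredients in the forms that we need.

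### 1.4 Organization

Section 2 states the results, and Section 3 proves the upper bound. Section 4 shows how to compute with a polytope, and Section 5 uses this to prove the lower bound. Section 6 discusses what remains open.

## 2 Isolation for Linear Programs in Inequality Form

Consider the problem

$$\min\ c^Tx\quad\text{subject to}\quad a_j^Tx\ge b_j,\quad j=1,\dots,m,\qquad x\in\mathbb R^n. \tag{$\mathcal{LP}$}$$

If the feasible set $P$ is nonempty and bounded, we call it an *$(n,m)$-polytope*. In that case $m\ge n+1$. A cost $c$ is *tied* if $\mathcal{LP}$ has more than one optimal solution. We write $[N]=\{1,\dots,N\}$, and logarithms are to base 2.

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $P$ be any $(n,m)$-polytope, let $c^0\in\mathbb R^n$, and let $N\ge m^{C\sqrt n}$. Then a uniformly random $c\in c^0+[N]^n$ is tied with probability at most $N^{-1+\epsilon}$.*

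The theorem also holds for unbounded feasible sets, with $m+2n$ in place of $m$. It suffices to intersect with a box containing two optimal solutions for each of the finitely many tied costs.

**Theorem 2.2.** *For every $\theta\in(0,1)$ there are $\gamma>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $m\ge2n$ there is a full-dimensional rational $(n,m)$-polytope such that, for every $N\le(m/n)^{\gamma\sqrt n}$, a uniformly random $c\in[N]^n$ is tied with probability at least $1-\theta$.*

Let $N^*(n,m)$ be the least integer such that, for every $N\ge N^*(n,m)$ and every $(n,m)$-polytope, at most half of $[N]^n$ is tied. The two theorems give the following.

**Corollary 2.1.** *Fix $\kappa>0$. For all sufficiently large $n$ and all $m\ge n^{1+\kappa}$,*
$$\log N^*(n,m)=\Theta(\sqrt n\,\log m),$$
*with constants depending only on $\kappa$. Also, $2^{\Omega(\sqrt n)}\le N^*(n,2n)\le 2^{O(\sqrt n\log n)}$.*

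Translation does not affect ties, so the polytope of Theorem 2.2 can be placed in the positive orthant. Hence the lemma of [7] fails, for every polynomial range, if the slack variables are left with cost zero.

## 3 Proof of the Upper Bound

Fix $P$ and $c^0$, and put $\mathcal C=c^0+[N]^n$ and $L=\log N$. Assume $N\ge\max(m,32)$. The argument has two integer parameters, $1\le M\le N$ and $s\ge0$, which are chosen in Section 3.4.

### 3.1 A local norm on costs

For $c\in\mathbb R^n$ and $x\in P$, let $g_c(x)=c^Tx-\min_{x'\in P}c^Tx'$. For $\eta>0$, define the seminorm

$$\|u\|_{c,\eta}=\max_{x,x'\in P}\ \frac{|u^T(x-x')|}{\eta+g_c(x)+g_c(x')}.$$

It is continuous and nonincreasing in $\eta$, and tends to 0 as $\eta\to\infty$. If $v$ is the difference of two optimal solutions for $c$, then

$$c^Tv=0\qquad\text{and}\qquad\|u\|_{c,\eta}\ge|u^Tv|/\eta. \tag{1}$$

**Lemma 3.1.** *If $0<\delta\le1$ and $\|w\|_{c,\eta}\le\delta/4$, then $\|\cdot\|_{c,\eta}$ and $\|\cdot\|_{c+w,\eta}$ are within a factor $1+\delta$ of each other.*

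*Proof.* We have
$$g_{c+w}(x)=\max_{x'\in P}\,[\,g_c(x)-g_c(x')+w^T(x-x')\,].$$
Apply $|w^T(x-x')|\le\frac\delta4(\eta+g_c(x)+g_c(x'))$, using every $x'$ for an upper bound and an optimal $x'$ for a lower bound. This gives
$$|g_{c+w}(x)-g_c(x)|\le\tfrac\delta4(\eta+g_c(x)).$$
So each denominator in the definition changes by a factor in $[1-\delta/2,\,1+\delta/2]$. Finally, $(1-\delta/2)^{-1}\le1+\delta$. ∎

**Lemma 3.2.** *A linear subspace $V$ of dimension at most $s$ contains at most $m^s$ lines through the origin that are parallel to edges of $P$.*

*Proof.* Such a line is the common kernel of the $a_j$ that are tight on the edge. Inside $V$, it is already cut out by $\dim V-1$ of these equations. ∎

### 3.2 Most costs have many short vectors

Let $U=\{u\in\mathbb Z^n:\|u\|_\infty\le N/M\}$. Call $u\in U$ *short* for $c$ if $\|u\|_{c,\eta}\le1/M$ for all $\eta>0$. Call $c\in\mathcal C$ *typical* if its short vectors span a subspace of codimension at most $s$.

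**Lemma 3.3.** *The fraction of costs in $\mathcal C$ that are not typical is at most $(O(mnL))^n(M/N)^{s+1}$.*

*Proof.* By LP duality and Carathéodory's theorem, for each $c\in\mathcal C$ we can fix $S\subseteq[m]$ and numbers $y_j>0$ such that the vectors $a_j$, $j\in S$, are linearly independent and

$$c=\sum_{j\in S}y_ja_j,\qquad g_c(x)=\sum_{j\in S}y_j(a_j^Tx-b_j). \tag{2}$$

The *type* of $c$ consists of $S$ and the integers $e_j=\lfloor\log y_j\rfloor$, $j\in S$.

We first count the types. For fixed $S$ and $j$, the number $y_j$ is a linear function $f(c)$ on the span of $\{a_i:i\in S\}$. Put $p=\lceil4(n+1)L\rceil$, so that $p<N^2$. If $e_j$ took $2p$ different values, there would be costs $c_1,\dots,c_p\in\mathcal C$ in this span with $f(c_{i+1})>2f(c_i)>0$. Their $2^p$ subset sums would have distinct values of $f$. But the number of possible subset sums is at most
$$(p+1)(pN+1)^n\le N^{3(n+1)}<2^p.$$
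So $e_j$ takes fewer than $2p$ values, and there are at most $(2pm+1)^n$ types.

Now fix a type. Let $V$ be the span of those $u\in U$ that have the form $\sum_{j\in S}z_ja_j$ with $|z_j|\le2^{e_j}/M$. For such a $u$ and any $c$ of this type, (2) gives
$$|u^T(x-x')|\le(g_c(x)+g_c(x'))/M,$$
so $u$ is short for $c$. Hence, if the type contains a cost that is not typical, the codimension $r$ of $V$ is at least $s+1$.

Choose a basis $f_1,\dots,f_n$ of $\mathbb Z^n$ whose first $n-r$ vectors form a basis of $V\cap\mathbb Z^n$. Put $\bar N=M\lceil N/M\rceil<2N$, and let $\Gamma\subseteq M\mathbb Z^n$ be the lattice generated by
$$\bar Nf_1,\dots,\bar Nf_{n-r},\ Mf_{n-r+1},\dots,Mf_n.$$
Suppose two costs of the type differ by $w\in\Gamma$. Then $w/M$ is one of the vectors that generate $V$. So $w\in V\cap\Gamma\subseteq\bar N\mathbb Z^n$, and $\|w\|_\infty<N$ forces $w=0$.

The type therefore contains at most $[\mathbb Z^n:\Gamma]=\bar N^{n-r}M^r\le(2N)^n(M/N)^r$ costs. Summing over the types with $r\ge s+1$ proves the lemma. ∎

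### 3.3 Counting the typical tied costs

**Lemma 3.4.** *The fraction of costs in $\mathcal C$ that are typical and tied is $O((nL)^3m^s/M)$.*

*Proof.* Put
$$q=\lfloor n\log(3N)\rfloor+1,\qquad \delta=\frac1{4q},\qquad W=\Big\lfloor \frac M{128q}\Big\rfloor.$$
Then $|U|<2^q$. We may assume $M\ge128q$, since otherwise the bound is trivial. Thus $W\ge M/(256q)$. Call the typical tied costs *senders*. Each sender will distribute mass $W$ over nearby points, and we will bound the mass that one point can receive.

*Step 1: choosing a scale.* For a sender $c$, let $v(c)$ be the difference of the endpoints of an optimal edge. Consider
$$\min\{\|u\|_{c,\eta}:\ u\in U,\ u^Tv(c)\ne0\}.$$
The set is nonempty because $U$ contains the coordinate vectors. The minimum is continuous in $\eta$ and tends to 0 as $\eta\to\infty$. By (1), it tends to infinity as $\eta\to0$. Choose $\eta(c)$ at which it equals $4/M$.

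For $0\le i\le2q$ and any $c'\in\mathbb R^n$, define
$$U_i(c',v,\eta)=\{u\in U:\ u^Tv\ne0,\ \|u\|_{c',\eta}\le(1+\delta)^i\,4/M\}.$$
These sets grow with $i$ and with $\eta$, and depend on $v$ only through the line it spans. The radii are at most $8/M$.

Write $U_i(c)=U_i(c,v(c),\eta(c))$. Since $|U_0(c)|\ge1$ and $|U_{2q}(c)|<2^q$, there is an even $i=i(c)\le2q-2$ with
$$|U_{i+2}(c)|\le2|U_i(c)|. \tag{3}$$
Put $U(c)=U_{i(c)}(c)$.

*Step 2: sending mass.* For each $u\in U(c)$ and $j\in[W]$, the sender $c$ sends mass $1/|U(c)|$ to $c'=c+ju$. We have $\|ju\|_{c,\eta(c)}\le8W/M\le\delta/4$. By Lemma 3.1,

$$\|\cdot\|_{c,\eta(c)}\ \text{ and }\ \|\cdot\|_{c',\eta(c)}\ \text{ are within a factor }1+\delta. \tag{4}$$

Also $\|ju\|_\infty\le N/n$, so at most $(N+2N/n)^n\le e^2N^n$ points receive mass. Fix one such point $c'$. In the next two steps we consider only the senders that reach $c'$.

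*Step 3: few directions reach $c'$.* Let $c_1$ be the sender with the smallest $\eta(c_1)$, and let $u$ be short for $c_1$. For any sender $c$, two uses of (4) and monotonicity in $\eta$ give
$$\|u\|_{c,\eta(c)}\le(1+\delta)\|u\|_{c',\eta(c)}\le(1+\delta)\|u\|_{c',\eta(c_1)}\le(1+\delta)^2/M<4/M.$$
By the choice of $\eta(c)$, this implies $u^Tv(c)=0$. Since $c_1$ is typical, all the vectors $v(c)$ lie in one subspace of dimension at most $s$. By Lemma 3.2, they span at most $m^s$ distinct lines.

*Step 4: little mass arrives from each direction.* Group the senders by the line $\mathbb Rv$ spanned by $v(c)$, by $i=i(c)$, and by $k=\lfloor\log|U(c)|\rfloor$. There are at most $q^2m^s$ groups.

Fix a group, and let $c_2$ be its member with the largest $\eta(c_2)$. For each $c$ in the group, (4) and monotonicity give
$$U(c)\subseteq U_{i+1}(c',v,\eta(c))\subseteq U_{i+1}(c',v,\eta(c_2))\subseteq U_{i+2}(c_2).$$
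By (3), the last set has fewer than $2^{k+2}$ elements.

If $c'=c+ju$ with $c$ in the group, then $v^Tc'=j\,v^Tu$ by (1), and $v^Tu\neq0$. So $u$ determines $j$, and hence $c$. Each triple $(c,u,j)$ carries mass at most $2^{-k}$. The group therefore sends at most 4 to $c'$.

It follows that the number of senders is at most $4q^2m^s\cdot e^2N^n/W$. Since $q=O(nL)$, the lemma follows. ∎

### 3.4 Proof of Theorem 2.1

By Lemmas 3.3 and 3.4, there is an absolute constant $K\ge1$ such that

$$\mathbb P(c\text{ is tied})\le(KmnL)^n(M/N)^{s+1}+K(nL)^3m^s/M. \tag{5}$$

Write $N=m^t$ and $t=\lambda\sqrt n$, so that $\lambda\ge C$ and $N\ge2^C$. Take $M=\lceil N^{1-\epsilon/2}\rceil$ and $s=\lfloor\epsilon t/4\rfloor$. The following estimates hold once $C$ is large enough in terms of $\epsilon$.

We have $M/N\le N^{-\epsilon/3}$, and so $(M/N)^{s+1}\le m^{-\epsilon^2t^2/12}$. Also $KmnL\le K\lambda m^4\le m^{4+\log(K\lambda)}$. Since $n=t^2/\lambda^2$, this gives $(KmnL)^n\le m^{\epsilon^2t^2/24}$. Thus the first term of (5) is at most $N^{-\epsilon^2t/24}\le N^{-2}$.

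For the second term, $m^s/M\le N^{-1+3\epsilon/4}$. Since $n\le N^{1/C}$, we also have $K(nL)^3\le\frac12N^{\epsilon/4}$. The sum of the two terms is at most $N^{-1+\epsilon}$. ∎

## 4 Computing with a Polytope

Fix integers $k\ge2$ and $\ell\ge4$, and put $B=2^k$ and $H=B^\ell$. Fix a set $\mathcal G\subseteq[H]^d$ of cost vectors. One of the $d$ coordinates is labeled 0, and $e_0$ denotes its unit vector. All implicit constants in this section are absolute.

A *program* is a rational polytope $Q$, given by inequalities, together with rational affine maps $F_1,\dots,F_\nu$ from its ambient space to $\mathbb R^d$. For $c\in\mathcal G$, let $Z(c)$ be the set of points of $Q$ that lexicographically minimize
$$(c^TF_1(z),\dots,c^TF_\nu(z)).$$
An affine function of $z$ *holds* a number $f(c)$ if, for every $c\in\mathcal G$, it equals $f(c)$ throughout $Z(c)$.

We build programs from a single point by two kinds of moves.

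* We add bounded variables and inequalities so that every point of every $Z(c)$ has a feasible extension. The new $Z(c)$ is then the set of all feasible extensions of the old one, because the new polytope projects into the old polytope.
* We append a map to the list. In particular, appending $\phi(z)e_0$ minimizes the affine function $\phi$ over $Z(c)$, because $c_0>0$.

Held numbers remain held under both moves. An operation has *size* $r$ if it adds $O(r)$ variables and at most $rB^{O(1)}$ inequalities. Below, $\Lambda$ denotes a sufficiently large integer, chosen afresh each time.

### 4.1 Arithmetic

**Lemma 4.1.**

*(a) The maximum of $r$ held numbers can be held using one new variable and $r+1$ inequalities.*

*(b) Suppose $\sigma(c)\in\{0,\dots,r-1\}$ and $\sigma(c)^2$ are held, and let $f_0,\dots,f_{r-1}$ be any rational affine functions. Using one new variable $w$ and $2r$ inequalities, we can extend each $z\in Z(c)$ by the single value $w=f_{\sigma(c)}(z)$.*

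*Proof.* For (a), add a variable that is at most $\Lambda$ and at least each of the $r$ functions, and minimize it.

For (b), let $\sigma$ and $\sigma'$ be the affine functions holding $\sigma(c)$ and its square. Impose
$$|w-f_j(z)|\le\Lambda(\sigma'-2j\sigma+j^2),\qquad 0\le j<r.$$
On $Z(c)$ the right side is $\Lambda(\sigma(c)-j)^2$. It is 0 for $j=\sigma(c)$ and at least $\Lambda$ otherwise. ∎

We call operation (b) a *selection*. The square that it needs can be supplied by (a), since $\sigma(c)^2=\max_{0\le j<r}(2j\sigma(c)-j^2)$.

**Lemma 4.2.** *Let $\xi(c)\in\mathbb R^r$ be held, with $r=O(1)$. Let $\Phi$ be a family of $B^{O(1)}$ rational affine functions on $\mathbb R^r$. Suppose $f$ agrees with a rational affine function on each set on which the outcomes of all tests "$\phi\ge0$", $\phi\in\Phi$, are constant. Then $f(\xi(c))$ can be held by an operation of size 1.*

*Proof.* There are finitely many points $\xi(c)$. Add a small positive constant to each $\phi$, so that no test changes its outcome at these points and no $\phi$ vanishes at them. The points then have at most $(|\Phi|+1)^r$ sign patterns $\pi\in\{\pm1\}^\Phi$.

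For each such pattern, let $f_\pi$ be the corresponding affine piece of $f$, and put $\psi_\pi=\sum_\phi\pi_\phi\phi$. At $\xi(c)$, the true pattern is the unique maximizer of $\psi_\pi$. So, at all these points,
$$f=\max_\pi(f_\pi+\Lambda\psi_\pi)-\Lambda\max_\pi\psi_\pi.$$
Apply Lemma 4.1(a) twice. ∎

**Lemma 4.3.** *For held nonnegative numbers bounded by $H^{O(1)}$, each of the following can be held by an operation of size $\ell$:*

1. *the integer part of a number;*
2. *the product of two integers, or their quotient and remainder;*
3. *the greatest common divisor of two positive integers, with Bézout coefficients;*
4. *the last continued-fraction convergent with denominator at most $H$ of a ratio of positive integers;*
5. *all base-$B$ digits of an integer.*

*Proof.* Consider a machine with $O(1)$ real registers and a program of fixed length. A step is an affine assignment or a branch on the sign of an affine function of the registers.

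Items 1 and 2 take $O(\log H)$ steps, by binary search, doubling and adding, and long division. Items 3 and 4 come from the extended Euclidean algorithm. There, a division with quotient $a$, including the update of the cofactors, takes $O(1+\log(a+1))$ steps: double the divisor and its cofactors, then repeatedly halve them and subtract when possible. These costs sum to $O(\log H)$.

Store the program counter in a register, and let halted states stay fixed. Then $k$ consecutive steps form a decision tree with $2^{O(k)}=B^{O(1)}$ affine tests on the initial registers, and an affine map at each leaf. By Lemma 4.2, these $k$ steps can be simulated in size 1. Since $\log H=k\ell$, the total size is $\ell$.

For item 5, extract the $O(\ell)$ digits from the top. Each is a step function of the current remainder with $B$ pieces, so Lemma 4.2 applies. The next remainder is an affine function of held numbers. ∎

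### 4.2 Reading the costs

Call a vector $v(c)\in\mathbb R^d$ *available in size $r$* if the following holds. After we add a free variable $\lambda\in[0,1]$, selections of total size $r$ produce an affine map $u$ that equals $\lambda v(c)$ on $Z(c)$. The indices of these selections, and their squares, must already be held. A constant vector needs no selections.

**Lemma 4.4.** *Suppose $v(c)$ is available in size $r$ and $0\le c^Tv(c)\le H^3$ for all $c\in\mathcal G$. Then an operation of size $r+\ell$ holds an integer $X$ with*
$$\Big|\frac X{H^4}-\frac{c^Tv(c)}{c_0}\Big|\le\frac2{H^4}.$$
*If $c_0$ is held and $c^Tv(c)$ is an integer, then $c^Tv(c)$ itself can be held in the same size.*

*Proof.* Let
$$\Pi=\operatorname{conv}\{(j,\ j^2,\ j\bmod2):\ j=0,\dots,B\}\subset\mathbb R^3.$$
This polytope has $O(B)$ facets. Put $h=7\ell$. Introduce $\lambda_0=\lambda$ and $u$, and add variables $\lambda_t,y_t$ with
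$$(B\lambda_{t-1},\,y_t,\,\lambda_t)\in\Pi,\qquad t=1,\dots,h.$$

A point of $\Pi$ is the mean of $(j,j^2,j\bmod2)$ under some distribution of $j$. The map $j\mapsto j\bmod2$ is 1-Lipschitz on the integers, so $\operatorname{Var}(j)\ge\operatorname{Var}(j\bmod2)$. That is,
$$y_t-B^2\lambda_{t-1}^2\ge\lambda_t-\lambda_t^2.$$
Equality holds for distributions on two consecutive integers, so it is attainable for every $\lambda_{t-1}\in[0,1]$. Multiplying by $B^{-2t}$ and summing gives
$$\mu:=\sum_{t=1}^hB^{-2t}(y_t-\lambda_t)\ \ge\ \lambda^2-B^{-2h}\lambda_h^2,$$
with equality attainable for every $\lambda\in[0,1]$.

Append the map $F=\mu e_0-2u/H^3$. On $Z(c)$ we have
$$c^TF=c_0(\mu-2\omega\lambda),\qquad\text{where }\ \omega=\frac{c^Tv(c)}{H^3c_0}\in[0,1].$$
Taking $\lambda=\omega$ shows that the minimum of $\mu-2\omega\lambda$ is at most $-\omega^2$. So every minimizer satisfies $\lambda^2-B^{-2h}-2\omega\lambda\le-\omega^2$, which means $|\lambda-\omega|\le H^{-7}$.

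Next minimize $\lambda$, so that it holds a number. By Lemma 4.3 we can hold $X=\lfloor H^7\lambda\rfloor$, which has the required accuracy. Finally, $c_0X/H^4$ is within $2H^{-3}<1/2$ of $c^Tv(c)$. Multiplication and rounding give the last assertion. ∎

## 5 Proof of the Lower Bound

We keep $B$, $\ell$ and $H$ from Section 4, and prove the following statement first.

**Proposition 5.1.** *There is an absolute constant $K\ge1$ and, for all such $B$ and $\ell$, a rational polytope with at most $K\ell^2$ variables and $K\ell^2B^K$ inequalities that has the following property. For every $N\le B^\ell$, a cost with independent uniform entries in $[N]$ is tied with probability at least 1/2.*

### 5.1 Finding an orthogonal direction

A polytope can multiply a variable by a computed integer, one digit at a time. The difficulty is that the intermediate variables have random costs too. We arrange that their total cost is known before we choose the digits that cancel it.

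We use $d=1+6\ell(\ell+2)<H$ coordinates. Besides coordinate 0, for each $0\le i<3\ell$ and each sign there is a *terminal* coordinate $(i,\pm)$, and there are *chain* coordinates $(i,\pm,j)$ for $0\le j\le\ell$. Write
$$\alpha_i=c_{(i,+)},\qquad\beta_i=c_{(i,-)},\qquad g_i=\gcd(\alpha_i,\beta_i).$$
Let $\mathcal G$ consist of the $c\in[H]^d$ such that $\gcd(c_0,\alpha_0)=1$ and $g_i\le300\ell$ for all $i$.

For uniform $c\in[N]^d$, a given integer $a$ divides two given coordinates with probability at most $a^{-2}$. Hence, for every $N\le H$,

$$\mathbb P(c\notin\mathcal G)\le\sum_{p\text{ prime}}p^{-2}+3\ell\sum_{a>300\ell}a^{-2}<0.46+0.01<\tfrac12. \tag{6}$$

For $c\in\mathcal G$, let $R_i^+\in[\beta_i]$ be the Bézout coefficient of $\alpha_i$, reduced modulo $\beta_i$. Define the integer $R_i^-\in[0,\alpha_i)$ by
$$R_i^+\alpha_i-R_i^-\beta_i=g_i.$$
Define $\bar v(c)$ by
$$\bar v_0=1,\qquad\bar v_{(i,\pm,j)}=\lfloor R_i^\pm/B^j\rfloor,\qquad\bar v_{(i,\pm)}=0.$$
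The integer $J=c^T\bar v(c)$ satisfies $0<J\le dH^2<B^{3\ell}$. Write $J=\sum_{i=0}^{3\ell-1}t_iB^i$ in base $B$. Let $v(c)$ agree with $\bar v(c)$ except at the terminals, where
$$v_{(i,\pm)}=\mp\,t_iB^iR_i^\pm/g_i.$$
Then $v_0=1$, and

$$c^Tv(c)=J-\sum_it_iB^i\,\frac{R_i^+\alpha_i-R_i^-\beta_i}{g_i}=0. \tag{7}$$

Let $r_{i,\pm,j}$ be the base-$B$ digits of $R_i^\pm$. The vector $u=\lambda v(c)$ is generated by $u_0=\lambda$ and

$$u_{(i,\pm,j)}=B\,u_{(i,\pm,j+1)}+r_{i,\pm,j}\,\lambda,\qquad j=\ell,\dots,0, \tag{8}$$

$$u_{(i,\pm)}=\mp\,(t_iB^i/g_i)\,u_{(i,\pm,0)}, \tag{9}$$

where $u_{(i,\pm,\ell+1)}$ means 0. Setting the terminals to zero instead of using (9) generates $\lambda\bar v(c)$.

Each of the $O(\ell^2)$ equations (8) is a selection among $B$ functions. Each of the $O(\ell)$ equations (9) is a selection among $300\ell B$ functions, with index $t_i+B(g_i-1)$. So, once the indices and their squares are held, both vectors are available in size $\ell^2$.

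### 5.2 Building the polytope

*Proof of Proposition 5.1.* We construct a program as follows.

> **Construction 1.**
>
> 1. Approximate $\alpha_0/c_0$ by Lemma 4.4, and recover $c_0$.
> 2. Read every $\alpha_i$ and $\beta_i$ by Lemma 4.4. Compute $g_i$, $R_i^\pm$, the digits $r_{i,\pm,j}$ and their squares.
> 3. Read $J=c^T\bar v(c)$ by Lemma 4.4. Compute the digits $t_i$ and the squares of the indices in (9).
> 4. Add $d$ new variables $w$. Impose $0\le w_0\le1$, and impose (8) and (9) on $w$ by selections, with $w_0$ in the role of $\lambda$. Append no further maps.

In line 1, the approximation has error less than $1/(2H^2)$. The fraction $\alpha_0/c_0$ is reduced and $c_0\le H$. By Legendre's criterion [9, Theorem 184], a reduced fraction $a/b$ at distance less than $1/(2b^2)$ from a number is a convergent of that number. So $\alpha_0/c_0$ is a convergent of the approximation.

Later convergents are closer, and distinct fractions with denominators at most $H$ differ by at least $H^{-2}$. Therefore $\alpha_0/c_0$ is the last convergent with denominator at most $H$, and Lemma 4.3 recovers $c_0$.

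Lines 1 and 2 consist of $O(\ell)$ operations of size $\ell$. Lines 3 and 4 each have size $\ell^2$. So the whole program has size $\ell^2$.

Let $z\in\mathbb R^D$ denote the variables created before line 4, and let $Z(c)$ be the optimal set at that point. The maps $F_1,\dots,F_\nu$ depend only on $z$. The lexicographically optimal set of the final polytope $Q$ is

$$\{(z,\lambda v(c)):\ z\in Z(c),\ 0\le\lambda\le1\}. \tag{10}$$

For a small rational $\tau>0$, let $P_0\subset\mathbb R^{d+D}$ be the image of $Q$ under the affine bijection
$$(z,w)\ \longmapsto\ \Big(\tau^\nu w+\sum_{t=1}^\nu\tau^{t-1}F_t(z),\ \ \tau^\nu z\Big).$$
It is described by as many inequalities as $Q$. A cost $(c,c')\in\mathcal G\times[H]^D$ on $P_0$ induces on $Q$ the objective

$$\sum_{t=1}^\nu\tau^{t-1}c^TF_t(z)+\tau^\nu\big(c^Tw+c'^Tz\big). \tag{11}$$

There are finitely many such costs and finitely many vertices of $Q$. We can therefore choose $\tau$ so small that, for all these costs, every vertex minimizing (11) lies in the set (10).

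Let $(z,w)$ be such a vertex. By (7) and (10), the distinct points $(z,0)$ and $(z,v(c))$ are feasible and have the same objective value as $(z,w)$. So every cost in $\mathcal G\times[H]^D$ is tied on $P_0$. The proposition now follows from (6). ∎

### 5.3 Proof of Theorem 2.2

Take the Cartesian product of $a=\lceil\log(1/\theta)\rceil$ copies of $P_0$. The copies receive independent costs, and a tie in one copy is a tie in the product. So the probability of a tie is at least $1-\theta$ for every $N\le B^\ell$.

Let $B$ be the least power of two that is at least $\max\{4,(m/n)^{1/K}\}$. Then $B^K\le4^Km/n$. Put
$$\ell=\Big\lfloor\sqrt{n/(4^{K+1}Ka)}\Big\rfloor,$$
which is at least 4 when $n\ge n_0$. The product has at most $n/4$ variables and at most $m/4$ inequalities. Moreover,
$$B^\ell\ge(m/n)^{\ell/K}\ge(m/n)^{\gamma\sqrt n}$$
for some $\gamma>0$ depending only on $\theta$.

Embed the product in a coordinate subspace of $\mathbb R^n$. Take its Minkowski sum with a rational simplex that spans a complement to the direction of its affine hull. The sum is full-dimensional and affinely isomorphic to the product of the two summands. It therefore has at most $m/4+n+1\le m$ facets. The optimal face of a Minkowski sum is the sum of the optimal faces, so all ties persist. ∎

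## 6 Discussions

The isolation lemma of [7] needs only logarithmically many bits per cost when the slack variables are perturbed. Without that perturbation, we have shown that $\Theta(\sqrt n\log m)$ bits are necessary and sufficient, for large $n$ and $m\ge n^{1+\kappa}$.

The square root arises differently in the two proofs. In the upper bound, a range $m^t$ confines the edge directions that compete near a cost to about $n/t$ dimensions. This leaves about $m^{n/t}$ directions, and the two quantities balance at $t\approx\sqrt n$. In the lower bound, we cancel $O(\ell)$ digits using $O(\ell)$ variables for each digit, so that $n$ is of order $\ell^2$.

Three questions remain open.

1. For $m=O(n)$, our bounds on $\log N^*$ differ by a factor of order $\log n$.
2. The lemma of [7] allows each cost to come from an arbitrary set of the given size. Theorem 2.1 uses the lattice structure of consecutive integers, and we do not know whether it extends to arbitrary sets.
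3. Theorem 2.2 concerns most cost vectors. It would be interesting to know whether one polytope can tie every vector in a range of the same order, which would rule out every distribution on that range.
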